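\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Loss}{Loss}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Sharp Noise Threshold for Learning-Augmented $k$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euclidean $k$-means is NP-hard to approximate within some constant factor. Learning-augmented algorithms get around this barrier with a predictor that labels each point. When wrong labels may be adversarial, however, the known guarantees lose a term proportional to the error rate. We show that this loss can be removed when the predictor fails independently on each point. For every failure rate below $1/2$ and every $\eps>0$, we give a polynomial-time $(1+\eps)$-approximation for $k$-means and $k$-median, even if an all-knowing adversary chooses every failed label. The clusters must have size $\mathrm{poly}(k,\log n)$, but need not be balanced or separated. At failure rate exactly $1/2$ both problems are APX-hard, so the threshold is sharp. The result depends on the freedom to place centers anywhere: if centers must come from a given finite set, then both problems are APX-hard at every positive failure rate. Finally, when the failure rate is a small constant and the predictor has high precision and recall, we give an approximation scheme for $k$-means that only needs clusters of logarithmic size.
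\end{abstract}

\section{Introduction}
Given a multiset $P\subset\R^d$ of $n$ points, the $k$-means problem ($z=2$) and the $k$-median problem ($z=1$) ask for a set $C\subset\R^d$ of $k$ centers that minimizes
\[\cost(P,C)=\sum_{x\in P}\min_{c\in C}\|x-c\|^z.\]
We write $\OPT$ for the minimum. When $k$ and $d$ are part of the input, $k$-means has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$ \cite{ACKS}.

Ergun, Feng, Silwal, Woodruff and Zhou \cite{EFSWZ} proposed to overcome this barrier with a predictor that reports the cluster of each point. They obtain a $(1+O(\lambda))$-approximation from a predictor with error rate $\lambda$. Later work improved the constant, the range of $\lambda$ and the running time, but kept the form of the guarantee. A predictor of fixed quality therefore replaces one constant factor by another, and the only way to a better clustering is a better predictor.

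We ask whether a predictor of \emph{fixed} quality, whose wrong answers are adversarial, can remove the barrier altogether, and how good it has to be. We show that for large clusters the answer is: right more often than not.

\paragraph{Formal problem definition.}
Fix a \emph{reference clustering} $\sigma:P\to[k]$ with clusters $P_1,\ldots,P_k$. It is \emph{$(1+\alpha)$-optimal} if $\sum_i\min_c\cost(P_i,c)\le(1+\alpha)\OPT$. The algorithm receives $P$, $k$, and a label $\Pi(x)\in[k]$ for each point.

The predictor $\Pi$ has \emph{failure rate} $\lambda$ if its labels arise as follows. Each point joins a hidden set $B$ independently with probability at most $\lambda$. Points outside $B$ receive $\Pi(x)=\sigma(x)$. An adversary who knows $P$, $\sigma$ and $B$ then labels the points of $B$ arbitrarily. This is the adversarial instantiation of the predictor described in \cite{EFSWZ}. In learning theory it is called Massart noise \cite{MN}.

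Following \cite{EFSWZ}, $\Pi$ has \emph{label error rate} $\lambda$ if every label has precision and recall at least $1-\lambda$. A small failure rate does not imply a small label error rate, and our main theorem makes no assumption on the latter.

\subsection{Motivation for Our Work}
\textbf{Wrong labels are not uniformly random.} A classifier errs more often near cluster boundaries, and its mistakes depend on the point. Such errors do not cancel when the points with a given label are averaged. The model above allows any such dependence and keeps only the randomness of which points fail.

\textbf{Cleaning each predicted cluster is insufficient.} The adversary may give the same label to all $\lambda n$ failed points. Even with balanced clusters, the true members of that cluster then form an $O(1/(\lambda k))$ fraction of the points with its label. Accordingly, a $(1+\eps)$-approximation in \cite{EFSWZ} requires balanced clusters and failure rate $O(\eps/k)$ in this model.

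\textbf{Local majority votes are insufficient.} Suppose we even knew the distribution of labels at every location. At a location almost equidistant from two centers, we might see three labels, each with frequency $1/3$, of which two are right and one is planted. Choosing centers that serve all such locations is a constraint satisfaction problem. Theorem~\ref{thm:discrete} shows that for a finite set of allowed centers this problem is hard, however small $\lambda$ is.

\subsection{Our Results}
Our main result, Theorem~\ref{thm:main}, is a $(1+\eps)$-approximation for $k$-means and $k$-median at \textbf{every failure rate $\lambda<1/2$}. For fixed $\lambda$ and $\eps$ it runs in time $\widetilde O(nd+nk)+\mathrm{poly}(k,\log n)$. The only assumption on the data is that the reference clusters have at least $\mathrm{poly}(k)\log^2n$ points. Theorem~\ref{thm:half} shows that no approximation scheme exists at $\lambda=1/2$ under the same assumption, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

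The threshold is a feature of the continuous problem. Theorem~\ref{thm:discrete} shows that it drops from $1/2$ to $0$ when centers must be chosen from a given finite subset of $\R^d$.

The degree of the polynomial in our size assumption depends on $\lambda$ and $\eps$, so this assumption is stronger than the $\Omega(k/\eps)$ bound of \cite{EFSWZ}. We therefore give a second algorithm for $k$-means (Theorem~\ref{thm:small}) that needs clusters of size only $O(\eps^{-2}\log n)$. It achieves ratio $1+\eps$ whenever the failure rate and the label error rate are both below an absolute constant. We do not know whether logarithmic clusters suffice all the way to $\lambda=1/2$.

\subsection{Related Work}
\textbf{Learning-augmented clustering.} For label error rate $\lambda<1/7$, the ratio in \cite{EFSWZ} is $1+20\lambda$. Nguyen, Chaturvedi and Nguyen \cite{NCN} obtain $1+\frac{5\lambda-2\lambda^2}{(1-2\lambda)(1-\lambda)}$ for all $\lambda<1/2$ with no size assumption, and a similar bound for $k$-median. See \cite{CSMD} for a faster $k$-median algorithm and \cite{FS} for general metrics. These results allow the adversary to choose which points are mislabeled, and their ratios stay bounded away from $1$ for fixed $\lambda$.

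\textbf{Random and semi-random noise.} The closest earlier work is by Gamlath, Lattanzi, Norouzi-Fard and Svensson \cite{GLNS}. They obtain a $1+o(1)$ ratio for $k$-means when labels are perturbed at random, even with probability $99\%$. They also show that adversarial changes to a small fraction of the labels leave the problem as hard as without labels. Our model lies between these two. Del Pia, Ma and Tzamos \cite{DMT} study the same kind of noise for pairwise same-cluster queries, where each point can take part in many independent queries. Here each point gets one label.

\textbf{Promise constraint satisfaction.} Austrin, Guruswami and H{\aa}stad \cite{AGH} showed that a formula is easy to satisfy if some assignment satisfies half the literals of each clause, and hard for smaller fractions. Brandts, Wrochna and \v{Z}ivn\'y \cite{BWZ} showed that the threshold is $s/(s+1)$ when a literal accepts $s$ values, and that above it one can round a linear program by plurality. Our rounding is a geometric version of this rule. Our main new step shows that near-optimality of the reference clustering forces Euclidean instances to behave like the case $s=1$.

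\textbf{Other tools.} Smallest majority balls are standard in robust estimation \cite{HS}, and backing up a center by its nearest neighbor is standard in $k$-median rounding \cite{CGTS}. The constraints in Section~\ref{sec:small} are a margin-weighted form of resilience \cite{SCV}, discretized by the sampling argument of \cite{IKI}. The proof of Theorem~\ref{thm:discrete} uses complements of Feige's partition systems \cite{Feige}.

\section{Learning-Augmented Approximation Scheme}\label{sec:main}
\textbf{Preliminaries.} We assume $k\ge2$. We write $d(x,C)=\min_{c\in C}\|x-c\|$ and $t_+=\max(t,0)$, and $\Ball(x,s)$ is the closed ball of radius $s$. The cost of a partition is its cost with an optimal center for each part. Running times assume $O(\log n)$-bit coordinates and ignore the rounding of real numbers. Set
\[\theta=\tfrac12-\lambda,\qquad\beta=\tfrac{1+\theta}{2},\]
and let $\delta>0$ be a small constant depending on $\lambda$ and $\eps$.

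\subsection{Our Algorithm}
We first project and round the input (Algorithm~\ref{alg:disc}) so that it occupies few distinct locations. Since clusters are large, we may ignore locations with few points. At each remaining location, at least a $\beta>1/2$ fraction of the labels are correct. A label with a strict majority can be trusted, and we call such points \emph{resolved}. Any other point is \emph{unresolved}, and has two reference centers that are nearly closest to it.

Next we solve a linear program that chooses a distribution $\mu_i$ over positions for each center $i$. Resolved points must use their majority label. An unresolved point may use each label only in proportion to its observed frequency. Finally, we place center $i$ in the smallest ball that holds most of $\mu_i$.

\begin{algorithm}[htb]
\caption{Learning-augmented clustering at failure rate $\lambda<1/2$}\label{alg:main}
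\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:disc} to obtain a rounded copy of $P$, with $K$ distinct locations, and a set $\F$.
\STATE Let $G$ be the points whose location holds at least $2\theta^{-2}\ln(100K)$ points. For $x\in G$, let $\pi_x(i)$ be the fraction of the points at its location that have label $i$.
\STATE Let $R_i=\{x\in G:\pi_x(i)>1/2\}$ and $U=G\setminus\bigcup_iR_i$.
\STATE For $x\in R_i$, set $a_{x,i}=1$ and $a_{x,j}=0$ for $j\ne i$. For $x\in U$, set $a_{x,i}=\pi_x(i)/\beta$ for all $i$.
\STATE Find probability distributions $\mu_1,\ldots,\mu_k$ on $\F$ and values $f_{x,i,c}$, shared by points at the same location, that solve
\[\min\sum_{x\in G}\sum_{i\in[k]}\sum_{c\in\F}f_{x,i,c}\|x-c\|^z\quad\text{s.t.}\quad\sum_{i,c}f_{x,i,c}=1,\quad0\le f_{x,i,c}\le a_{x,i}\,\mu_i(c).\]
\STATE Let $Q_i$ be a smallest ball centered in $\F$ with $\mu_i(Q_i)>1/2$. Let $\hat c_i\in Q_i\cap\F$ minimize $\cost(R_i,\cdot)$.
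\STATE Partition all rounded points by their nearest center in $\widehat C=\{\hat c_1,\ldots,\hat c_k\}$.
\STATE \textbf{Return} the means (or $(1+\delta)$-approximate medians) of the parts in the original space.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Discretization}\label{alg:disc}
\begin{algorithmic}[1]
\STATE Apply a random Gaussian map into dimension $d'=O(\delta^{-2}\log(k/\delta))$.
\STATE Compute an $O(1)$-approximate solution $A$ with cost $\widehat W$. If $\widehat W=0$, use its partition and stop.
\STATE Let $\iota=\delta(\widehat W/n)^{1/z}$. The \emph{scales} are the numbers $2^t\iota$ for integers $0\le t\le\log_2(4n/\delta)$.
\STATE For each point $x$ with nearest center $a\in A$, take the least scale $s\ge\|x-a\|$. Round every coordinate of $x-a$ toward zero to a multiple of $\delta s/\sqrt{d'}$.
\STATE Let $\F$ consist of all $x+g$, where $x$ is a rounded point, $s$ is a scale, $g\in(\delta s/\sqrt{d'})\mathbb{Z}^{d'}$ and $\|g\|\le s$.
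\end{algorithmic}
\end{algorithm}

The analysis uses near-optimality of the reference clustering twice. Imagine moving a small random fraction of the reference centers to positions drawn from the $\mu_i$. To first order, unresolved points lose nothing, because each has a second center. They gain at least $2\beta>1$ times what they save in the linear program, because no label carries more than $1/(2\beta)$ of their assignment. The reference clustering cannot be improved much, so the linear program must charge these points almost exactly their true costs.

Now repeat the experiment with \emph{midpoints} of two draws from $\mu_i$. If two distant positions both served an unresolved point at its true cost, their midpoint would serve it strictly better, which is again impossible on average. So the positions of a label that serve a point are essentially a single position. For some label this position has mass above $1/2$, and the majority ball finds it. All proofs appear in the appendix.

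\begin{theorem}\label{thm:main}
For every $\lambda<1/2$ and $\eps>0$ there are constants $\alpha>0$ and $\gamma$ such that the following holds for $z\in\{1,2\}$. Let $\Pi$ have failure rate $\lambda$ with respect to a $(1+\alpha)$-optimal clustering whose clusters each have at least $k^\gamma\log^2n$ points. Then Algorithm~\ref{alg:main} outputs a $(1+\eps)$-approximation with probability at least $9/10$, in time $\widetilde O(nd+nk)+(k\log n)^\gamma$.
\end{theorem}
For fixed $\lambda$, both $1/\alpha$ and $\gamma$ are polynomial in $1/\eps$.

\section{Algorithm for Clusters of Logarithmic Size}\label{sec:small}
With small clusters there are too few points for local votes. For $k$-means we instead run Lloyd's iteration with a constrained assignment step. The idea is that the centers of an optimal clustering cannot be pulled far by points that are cheap to reassign, since such a pull would lower the cost. A random $\lambda$ fraction of the points has even less pull. We require the points on which we overrule the predictor to have this property as well.

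Let $\lambda$ be a small absolute constant, and set $\rho=6\lambda$ and $q=\lceil1/\eps\rceil$. Let $Y_i$ be the set of points with label $i$, and $n_i=|Y_i|$. For $c\in\R^d$, let $\A(c)$ be the set of averages of $q$ vectors, with repetition, from $\{x-c:x\in P\}\cup\{0\}$. A pair $(x,j)$ with $j\ne\Pi(x)$ is an \emph{override}. Let $O_i$ be the set of overrides with $i\in\{j,\Pi(x)\}$.

Given centers $c=(c_1,\ldots,c_k)$, put $b_{x,j}=(\|x-c_{\Pi(x)}\|^2-\|x-c_j\|^2)_+$. The program $\mathrm{LP}(c,Z)$ has variables $f_{x,j}\ge0$ with $\sum_jf_{x,j}=1$, and $s_i\ge0$. It minimizes $\sum_{x,j}f_{x,j}\|x-c_j\|^2$ subject to
\begin{align}
\sum_{(x,j)\in O_i}f_{x,j}&\le3\lambda n_i&&\text{for all }i,\label{eq:L1}\\
\sum_{(x,j)\in O_i}f_{x,j}\bigl(2\ip{x-c_i}{u}-\sqrt\lambda\,b_{x,j}\bigr)_+&\le n_i\|u\|^2+s_i&&\text{for all $i$ and }u\in\rho\A(c_i),\label{eq:L2}\\
\sum_is_i&\le\sqrt\lambda\,Z.\label{eq:L3}
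\end{align}

\begin{algorithm}[htb]
\caption{Learning-augmented $k$-means for small clusters}\label{alg:small}
\begin{algorithmic}[1]
\STATE Let $c_i$ be the center of a smallest ball that is centered in $Y_i$ and contains more than half of $Y_i$.
\STATE $Z\gets150\cost(P,c)$.
\FOR{$\lceil\log_2(10^4/\eps)\rceil$ rounds}
\STATE Let $f$ solve $\mathrm{LP}(c,Z)$. Leave the loop if the program is infeasible.
\STATE $c_i\gets\sum_xf_{x,i}\,x/\sum_xf_{x,i}$ for all $i$, and $Z\gets Z/2$.
\ENDFOR
\STATE \textbf{Return} the cheapest set of centers seen.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:small}
There are absolute constants $\lambda>0$ and $\gamma$ such that the following holds for $z=2$, $\eps\in(0,1]$ and $\alpha\in[0,1]$. Let $\Pi$ have failure rate $\lambda$ with respect to a $(1+\alpha)$-optimal clustering whose clusters each have at least $\gamma\eps^{-2}\log n$ points. With probability at least $1-1/n$ over $B$, for every choice of the adversary with label error rate at most $\lambda$, Algorithm~\ref{alg:small} outputs a $(1+3\alpha+4\eps)$-approximation. It runs in time $n^{O(1/\eps)}\mathrm{poly}(d)$.
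\end{theorem}

\section{Optimality of the Threshold}
In both theorems below, $z\in\{1,2\}$ and we assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The hardness holds for exactly optimal reference clusterings whose clusters have at least $k^\gamma\log^2n$ points. Here $\gamma$ is any constant, and $\eps$ does not depend on it.

\begin{theorem}\label{thm:half}
For every $\lambda'>0$ there is an $\eps>0$ such that no polynomial-time algorithm outputs a $(1+\eps)$-approximation with probability $2/3$ at failure rate $1/2$, even if the label error rate is at most $\lambda'$.
\end{theorem}

\begin{theorem}\label{thm:discrete}
Suppose centers must be chosen from a finite subset of $\R^d$ given in the input. For every $\lambda>0$ there is an $\eps>0$ such that no polynomial-time algorithm outputs a $(1+\eps)$-approximation with probability $2/3$ at failure rate $\lambda$.
\end{theorem}

\begin{thebibliography}{99}\small
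\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoret.\ Comput.\ Sci.}, 2000.
\bibitem{AGH} P.~Austrin, V.~Guruswami and J.~H{\aa}stad. $(2+\eps)$-Sat is NP-hard. \emph{SIAM J.\ Comput.}, 2017.
\bibitem{ACKS} P.~Awasthi, M.~Charikar, R.~Krishnaswamy and A.~K.~Sinop. The hardness of approximation of Euclidean $k$-means. \emph{SoCG}, 2015.
\bibitem{BWZ} A.~Brandts, M.~Wrochna and S.~\v{Z}ivn\'y. The complexity of promise SAT on non-Boolean domains. \emph{ICALP}, 2020.
\bibitem{CGTS} M.~Charikar, S.~Guha, \'E.~Tardos and D.~Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{STOC}, 1999.
\bibitem{CSMD} K.~Cheng, S.~Song, G.~Mo and H.~Ding. Sample-and-search: an effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721, 2026.
\bibitem{CLMPS} M.~B.~Cohen, Y.~T.~Lee, G.~Miller, J.~Pachocki and A.~Sidford. Geometric median in nearly linear time. \emph{STOC}, 2016.
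\bibitem{DMT} A.~Del Pia, M.~Ma and C.~Tzamos. Clustering with queries under semi-random noise. \emph{COLT}, 2022.
\bibitem{EFSWZ} J.~C.~Ergun, Z.~Feng, S.~Silwal, D.~P.~Woodruff and S.~Zhou. Learning-augmented $k$-means clustering. \emph{ICLR}, 2022.
\bibitem{FS} C.~Fan and K.~Shin. Learning augmented graph $k$-clustering. \emph{COLT}, 2025.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J.\ ACM}, 1998.
\bibitem{GLNS} B.~Gamlath, S.~Lattanzi, A.~Norouzi-Fard and O.~Svensson. Approximate cluster recovery from noisy labels. \emph{COLT}, 2022.
\bibitem{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{IKI} M.~Inaba, N.~Katoh and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{SoCG}, 1994.
\bibitem{MMR} K.~Makarychev, Y.~Makarychev and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. \emph{STOC}, 2019.
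\bibitem{MN} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann.\ Statist.}, 2006.
\bibitem{MP} R.~Mettu and C.~G.~Plaxton. Optimal time bounds for approximate clustering. \emph{Mach.\ Learn.}, 2004.
\bibitem{NCN} T.~Nguyen, A.~Chaturvedi and H.~L.~Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. \emph{ICLR}, 2023.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J.\ Comput.}, 1998.
\bibitem{SCV} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\end{thebibliography}

\appendix
\section{Appendix}
We use three known results, for $z\in\{1,2\}$.
\begin{itemize}
\item With probability $0.99$, a Gaussian map into dimension $O(\delta^{-2}\log(k/\delta))$ preserves the cost of every partition of $P$ into $k$ parts within a factor $1+\delta$ \cite[Theorem 1.3]{MMR}.
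\item An $O(1)$-approximate solution can be found with probability $0.99$ using $\widetilde O(nk)$ operations and distance evaluations \cite{MP}.
\item A $(1+\delta)$-approximate geometric median can be found with high probability in time $\widetilde O(nd)$ \cite{CLMPS}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $\alpha=\delta$. In this subsection and the next, $O(\cdot)$ hides constants that depend on $\lambda$ but not on $\delta$. The lemmas are proved in Section~\ref{sec:aux}. We start with the guarantees of the discretization.

\begin{lemma}\label{lem:disc}
With probability at least $0.98$, Algorithm~\ref{alg:disc} changes the cost of every partition into $k$ parts by a factor $1\pm O(\delta)$. Moreover $K\le k^{O_\delta(1)}\log n$ and $|\F|\le k^{O_\delta(1)}\log^2n$, and there are $c_1^*,\ldots,c_k^*\in\F$ such that, in the rounded instance,
\[W:=\sum_x\|x-c^*_{\sigma(x)}\|^z\le(1+O(\delta))\OPT.\]
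\end{lemma}

From now on $P$ and $\OPT$ refer to the rounded instance, and $C^*=\{c_1^*,\ldots,c_k^*\}$. Let $m$ be the size of the smallest reference cluster. For large enough $\gamma$,
\[|P\setminus G|\le2\theta^{-2}K\ln(100K)\le\delta m.\]
The discretization does not look at the labels. By Hoeffding's inequality and a union bound, with probability $0.99$ at most a $\lambda+\theta/2=1-\beta$ fraction of the points at each location of $G$ lie in $B$. We condition on this event and on that of Lemma~\ref{lem:disc}.

We next give each point of $G$ a budget $r_x$, and write $r(S)=\sum_{x\in S}r_x$.

\begin{lemma}\label{lem:budget}
There are numbers $r_x\ge0$ with $r(G)=O(\OPT)$ such that:
\begin{enumerate}
\item[(a)] If $x\in R_i$, then $\|x-c_i^*\|^z\le r_x$. If $x\in U$, then $\|x-c_i^*\|^z\le r_x$ for at least two labels $i$.
\item[(b)] The linear program has value at most $r(G)$.
\item[(c)] Every set $C\subset\R^{d'}$ of $k$ centers satisfies $(1-O(\sqrt\delta))\cost(P,C)\le\OPT+\cost(G,C)-r(G)$.
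\end{enumerate}
\end{lemma}

For finitely supported distributions $\nu=(\nu_1,\ldots,\nu_k)$ on $\R^{d'}$ and $x\in U$, define
\[\Gain_x(\nu)=\int_0^{r_x}\min\Bigl\{2,\sum_i\nu_i\bigl(\Ball(x,t^{1/z})\bigr)\Bigr\}dt,\qquad
\Loss(\nu)=\sum_i\sum_{x\in R_i}\bigl(\E_{c\sim\nu_i}\|x-c\|^z-r_x\bigr).\]
Put $\xi=\delta^{1/4}\OPT$. The following exchange inequality is our main tool. It does not require $\nu$ to be supported on $\F$.

\begin{lemma}\label{lem:exchange}
Every $\nu$ satisfies $\sum_{x\in U}\Gain_x(\nu)\le\Loss(\nu)+O(\xi)$.
\end{lemma}

Let $(\mu,f)$ be the solution found by the algorithm. For $x\in U$, let $\ell_x=\sum_{i,c}f_{x,i,c}(\|x-c\|^z-r_x)_+$ be the amount it pays above its budget. We apply Lemma~\ref{lem:exchange} three times: to $\mu$, to midpoints, and to optimal centers of the sets $R_i$. This gives the next three lemmas.

\begin{lemma}\label{lem:tight}
$\sum_{x\in U}\ell_x\le O(\xi)$ and $\Loss(\mu)\le O(\xi)$.
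\end{lemma}

\begin{lemma}\label{lem:unres}
$\cost(U,\widehat C)\le r(U)+O(\delta^{1/12})\OPT$.
\end{lemma}

\begin{lemma}\label{lem:res}
$\sum_i\cost(R_i,\hat c_i)\le r(G\setminus U)+O(\xi)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:unres} and~\ref{lem:res} give $\cost(G,\widehat C)\le r(G)+O(\delta^{1/12})\OPT$. By Lemma~\ref{lem:budget}(c), $\widehat C$ is a $(1+O(\delta^{1/12}))$-approximation for the rounded instance. By Lemma~\ref{lem:disc}, its partition has the same guarantee in the original instance. Take $\delta$ to be a small multiple of $\eps^{12}$.

Algorithm~\ref{alg:disc} and the last step take time $\widetilde O(nd+nk)$, apart from listing $\F$. All other steps operate on locations and take time polynomial in $k$, $K$, $|\F|$ and $\log n$.
\end{proof}

\subsection{Proof of Auxiliary Lemmas}\label{sec:aux}
\begin{proof}[Proof of Lemma~\ref{lem:disc}]
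Condition on the success of the first two steps. By a volume argument, at most $(9/\delta)^{d'}=k^{O_\delta(1)}$ points of $(\delta s/\sqrt{d'})\mathbb Z^{d'}$ have norm at most $s$. There are $O(\log(n/\delta))$ scales, which gives the bounds on $K$ and $|\F|$.

Rounding moves $x$ by at most $\delta s\le\delta\iota+2\delta\,d(x,A)$. The vector of these movements has $\ell_z$-norm at most $3\delta\widehat W^{1/z}$. By Minkowski's inequality, the $z$-th root of the cost of any partition changes by at most this amount. Since $\widehat W=O(\OPT)$, every cost changes by a factor $1\pm O(\delta)$.

In particular, the reference partition remains $(1+O(\delta))$-optimal, and each of its optimal centers $c$ is within $2\widehat W^{1/z}$ of a rounded point. Round $c$ relative to its nearest rounded point by the rule of Step 4. The result lies in $\F$, and $c$ moves by at most $\delta\iota+2\delta\|x-c\|$ for every rounded point $x$. Minkowski's inequality now bounds $W$.
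\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
For $x\in G$, call $\|x-c_i^*\|^z-d(x,C^*)^z\ge0$ the \emph{excess} of label $i$. Let $e_x$ be the average excess of the labels $\sigma(x')$ over the points $x'$ at the location of $x$. Then
\[\sum_{x\in G}e_x\le W-\cost(P,C^*)\le W-\OPT=O(\delta)\OPT.\]
Define $r_x=d(x,C^*)^z+2e_x/\theta$. Let $\pi^\circ_x(i)$ be the fraction of the points at this location that have label $i$ and lie outside $B$. Then $\pi_x^\circ\le\pi_x$, the total mass of $\pi_x^\circ$ is at least $\beta$, and the $\pi_x^\circ$-weighted sum of the excesses is at most $e_x$.

(a) If $x\in R_i$, then $\pi_x^\circ(i)\ge\pi_x(i)-(1-\beta)>\theta/2$, so $i$ has excess at most $2e_x/\theta$. If $x\in U$, fix a label with excess zero. It has mass at most $1/2$, so the other labels have total $\pi_x^\circ$-mass at least $\theta/2$. One of them has excess at most $2e_x/\theta$.

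(b) Let $\mu_i$ be the point mass at $c_i^*$. Assign $R_i$ to $c_i^*$, and assign each $x\in U$ in proportion to $\pi_x^\circ$. This is feasible because $\pi_x^\circ(i)/\sum_j\pi_x^\circ(j)\le\pi_x(i)/\beta$. A resolved point pays at most $r_x$ by (a). An unresolved point pays at most $d(x,C^*)^z+e_x/\beta\le r_x$.

(c) Averaging $d(c_i^*,C)^z\le2\|x-c_i^*\|^z+2d(x,C)^z$ over $x\in P_i$ gives $d(c_i^*,C)^z=O(\cost(P,C)/m)$ for every $i$. If $c_i^*$ is the reference center nearest to a point $x$, then
\[d(x,C)^z\le(1+\sqrt\delta)\,d(x,C^*)^z+(2/\sqrt\delta)\,d(c_i^*,C)^z.\]
Summing over the at most $\delta m$ points outside $G$,
\[\cost(P\setminus G,C)\le\cost(P\setminus G,C^*)+O(\sqrt\delta)\cost(P,C).\]
Finally, $\cost(P\setminus G,C^*)\le W-\cost(G,C^*)\le\OPT-r(G)+O(\delta)\OPT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $p=\delta^{1/4}$ and $p'=p(1-p)$. For each label $i$, let $\mathrm{nn}(i)\ne i$ be a label whose reference center is nearest to $c_i^*$. Mark each label independently with probability $p$. Label $i$ \emph{moves} if it is marked and $\mathrm{nn}(i)$ is not, which happens with probability $p'$. Form $C$ from $C^*$ by replacing the center of each moving label $i$ with an independent draw from $\nu_i$.

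For $x\in R_i$, Lemma~\ref{lem:budget}(a) gives $\E\,d(x,C)^z\le r_x+p'(\E_{c\sim\nu_i}\|x-c\|^z-r_x)$.

Now let $x\in U$, and let $i\ne j$ be the labels from Lemma~\ref{lem:budget}(a). We can have $d(x,C)^z>r_x$ only if both are marked. Also $\|c_i^*-c^*_{\mathrm{nn}(i)}\|\le\|c_i^*-c_j^*\|\le2r_x^{1/z}$, and $i$ and $\mathrm{nn}(i)$ never both move. Hence $d(x,C)\le3r_x^{1/z}$ always, and
\[\E\,(d(x,C)^z-r_x)_+\le9p^2r_x.\]
Next fix $t$, and choose $0\le q_i\le\nu_i(\Ball(x,t^{1/z}))$ whose sum is the integrand of $\Gain_x(\nu)$ at $t$. Let $E_i$ be the event that label $i$ moves into this ball, thinned by an independent coin so that $\Pr[E_i]=p'q_i$. For distinct labels, $\Pr[E_i\cap E_{i'}]\le p^2q_iq_{i'}$. By inclusion--exclusion, $\Pr[d(x,C)^z\le t]\ge p'\sum_iq_i-2p^2$. Integrating over $t\in[0,r_x]$,
\[\E\,(r_x-d(x,C)^z)_+\ge p'\Gain_x(\nu)-2p^2r_x.\]
Summing over $G$ gives
\[\E\cost(G,C)-r(G)\le p'\Bigl(\Loss(\nu)-\sum_{x\in U}\Gain_x(\nu)\Bigr)+11p^2r(G).\]
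Since $\cost(P,C)\ge\OPT$, Lemma~\ref{lem:budget}(c) shows that the left side is at least $-O(\sqrt\delta)\OPT$. Divide by $p'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
For $x\in U$, let $F_x(t)\le1$ be the total of $f_{x,i,c}$ over pairs $(i,c)$ with $\|x-c\|^z\le t$. Let
\[g_x=\sum_{i,c}f_{x,i,c}(r_x-\|x-c\|^z)_+=\int_0^{r_x}F_x(t)\,dt.\]
Since $a_{x,i}\le1/(2\beta)$, we have $2\beta F_x(t)\le\sum_i\mu_i(\Ball(x,t^{1/z}))$. Also $2\beta F_x(t)\le2$. Therefore $\Gain_x(\mu)\ge2\beta g_x=(1+\theta)g_x$.

For $x\in R_i$ the constraints force $f_{x,i,c}=\mu_i(c)$. So Lemma~\ref{lem:budget}(b) reads $\Loss(\mu)+\sum_U(\ell_x-g_x)\le0$. With Lemma~\ref{lem:exchange},
\[(1+\theta)\sum_Ug_x\le\Loss(\mu)+O(\xi)\le\sum_Ug_x-\sum_U\ell_x+O(\xi).\]
Thus $\theta\sum_Ug_x+\sum_U\ell_x\le O(\xi)$, and $\Loss(\mu)\le\sum_Ug_x\le O(\xi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unres}]
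Let $\kappa=\theta/10$ and $\eta=\delta^{1/12}$. Suppose a ball $D$ carries at least $1-\kappa$ of the assignment of some $x\in U$. The constraints give $\sum_i\pi_x(i)\mu_i(D)\ge\beta(1-\kappa)$, so
\begin{equation}\label{eq:maj}
\mu_i(D)\ge\tfrac12+4\kappa\quad\text{for some label }i.
\end{equation}
For this label, $D$ intersects $Q_i$, since both have mass above $1/2$.

Let $\nu_i$ be the distribution of $(c+c')/2$ for independent $c,c'\sim\mu_i$. By convexity, $\Loss(\nu)\le\Loss(\mu)$. Lemmas~\ref{lem:exchange} and~\ref{lem:tight} then give $\sum_U\Gain_x(\nu)\le O(\xi)$. Call $x\in U$ \emph{typical} if $\ell_x+\Gain_x(\nu)<\kappa\eta^2r_x$. The atypical points have total budget $O(\xi/\eta^2)=O(\eta)\OPT$.

\emph{Typical points.} Let $s=r_x^{1/z}$ and $D=\Ball(x,(1+\eta^2)s)$. Positions outside $D$ exceed the budget by at least $\eta^2r_x$, so they carry less than $\kappa$ of the assignment. Take $i$ as in \eqref{eq:maj}. If $c,c'\in D$ and $\|c-c'\|>4\eta s$, the parallelogram law gives
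\[\Bigl\|x-\frac{c+c'}2\Bigr\|^2\le(1+\eta^2)^2s^2-4\eta^2s^2=(1-\eta^2)^2s^2.\]
Such a midpoint serves $x$ at cost at most $(1-\eta^2)r_x$. Hence
\[\Pr_{c,c'\sim\mu_i}\bigl[c,c'\in D,\ \|c-c'\|>4\eta s\bigr]\le\frac{\Gain_x(\nu)}{\eta^2r_x}<\kappa.\]
Since $\mu_i(D)>1/2$, some $c\in D\cap\F$ has $\mu_i(D\setminus\Ball(c,4\eta s))<2\kappa$, and therefore $\mu_i(\Ball(c,4\eta s))>1/2$. So $Q_i$ has radius at most $4\eta s$. As it intersects $D$, we get $\|x-\hat c_i\|\le(1+\eta^2+8\eta)s$. Thus $x$ pays at most $(1+O(\eta))r_x$.

\emph{Atypical points.} The point $x$ pays at most $r_x+\ell_x$ in the linear program. Let $s^z=(r_x+\ell_x)/\kappa$. By Markov's inequality, \eqref{eq:maj} applies to $D=\Ball(x,s)$. A ball of radius $2s$ around any point of $D\cap\F$ contains $D$, so $Q_i$ has radius at most $2s$. Hence $\|x-\hat c_i\|\le5s$, and $x$ pays $O(r_x+\ell_x)$. These payments total $O(\eta)\OPT$.
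\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $o_i=\min_c\cost(R_i,c)$ and $\bar o_i=\E_{c\sim\mu_i}\cost(R_i,c)$. Apply Lemma~\ref{lem:exchange} to point masses at the minimizers. Gains are nonnegative, so together with Lemma~\ref{lem:tight},
\[r(G\setminus U)-O(\xi)\le\sum_io_i\le\sum_i\bar o_i\le r(G\setminus U)+O(\xi).\]
The function $\cost(R_i,\cdot)-o_i$ is nonnegative and $\mu_i(Q_i)>1/2$. Hence $\cost(R_i,\hat c_i)\le o_i+2(\bar o_i-o_i)$. Sum over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
Here $P$ is the original instance, $c_i^*$ is the mean of $P_i$, $W$ is the cost of the reference clustering, and $\Delta=W-\OPT$. The constants in $O(\cdot)$ are absolute and do not depend on $\lambda$. The bound on the label error rate gives $(1-\lambda)|P_i|\le n_i\le|P_i|/(1-\lambda)$.

For a $k$-tuple $\eta$ of vectors, let $\|\eta\|_Y^2=\sum_in_i\|\eta_i\|^2$. For any centers $c$,
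\[\sum_x\|x-c_{\sigma(x)}\|^2=W+\sum_i|P_i|\,\|c_i-c_i^*\|^2\le W+2\|c-c^*\|_Y^2.\]
Since $\cost(P,c)\ge\OPT$, it follows that
\begin{equation}\label{eq:stable}
\sum_x\bigl(\|x-c_{\sigma(x)}\|^2-d(x,c)^2\bigr)\le2\|c-c^*\|_Y^2+\Delta.
\end{equation}

A \emph{move} $a=(x,i,j)$ sends the point $x_a=x$ from label $i$ to a label $j\ne i$, and \emph{involves} both labels. Its margin at $c$ is $b_a(c)=(\|x-c_j\|^2-\|x-c_i\|^2)_+$. A \emph{flow} $h$ gives nonnegative weights to moves, with total weight at most $1$ on each point and at most $\rho n_i$ on the moves involving each label $i$. Its total margin and its \emph{pull} are
\[b_c(h)=\sum_ah_ab_a(c),\qquad N_c(h)^2=\sum_i\frac1{n_i}\max_T\Bigl\|\sum_{a\in T}h_a(x_a-c_i)\Bigr\|^2,\]
where $T$ ranges over sets of moves involving $i$. For $c'=c+\eta$,
\begin{equation}\label{eq:base}
N_{c'}(h)\le N_c(h)+\rho\|\eta\|_Y,\qquad|b_{c'}(h)-b_c(h)|\le4N_c(h)\|\eta\|_Y+\rho\|\eta\|_Y^2.
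\end{equation}
The first bound is the triangle inequality. For the second, each label $i$ involved in $a$ changes its margin by at most $2|\ip{x_a-c_i}{\eta_i}|+\|\eta_i\|^2$. Split the moves by the sign of this inner product and apply Cauchy--Schwarz.

We first show that the finite sets $\A(c_i)$ suffice to measure pull.

\begin{lemma}\label{lem:sample}
Let $h$ be a flow and $T$ a set of moves involving $i$. Let $S=\sum_{T}h_a(x_a-c_i)$ and $V=\sum_Th_a\|x_a-c_i\|^2$. Some $u\in\rho\A(c_i)$ satisfies $2\ip Su-n_i\|u\|^2\ge\|S\|^2/n_i-\rho V/q$.
\end{lemma}
\begin{proof}
Draw $q$ independent vectors, each equal to $x_a-c_i$ with probability $h_a/(\rho n_i)$ for $a\in T$, and to zero otherwise. Let $u$ be $\rho$ times their average. Then $\E[n_iu]=S$ and $\E\|n_iu-S\|^2\le\rho n_iV/q$. Now use $2\ip Su-n_i\|u\|^2=(\|S\|^2-\|n_iu-S\|^2)/n_i$.
\end{proof}

Next we show that failed points have little pull.

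\begin{lemma}\label{lem:pull}
With probability at least $1-1/n$ over $B$, the following holds for all labels with label error rate at most $\lambda$, all centers $c$, and all flows $h$ supported on moves $(x,\sigma(x),j)$ with $x\in B$:
\[N_c(h)^2\le O(\lambda)\bigl(b_c(h)+\|c-c^*\|_Y^2+\Delta+\eps W\bigr).\]
\end{lemma}
\begin{proof}
For a vector $w$, define
\[\phi_{x,i}(w)=\begin{cases}\|x-c^*_{\sigma(x)}\|^2-\|x-c_i^*-w\|^2&\text{if }i\ne\sigma(x),\\ \|x-c_i^*+w\|^2-\min_{j\ne i}\|x-c_j^*\|^2&\text{if }i=\sigma(x).\end{cases}\]
Let $\mathcal H$ be the family of sets $\{x:\phi_{x,i}(w)>t\}$ with $i\in[k]$, $w\in\frac1{14}\A(c_i^*)$ and $t\ge0$. It does not depend on $B$ or the labels, and $|\mathcal H|\le(n+1)^{q+2}$. Let $L=\ln(2n|\mathcal H|)$. Every fixed set $X$ has $\E\,e^{|X\cap B|}\le e^{2\lambda|X|}$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
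\begin{equation}\label{eq:spread}
|X\cap B|\le2\lambda|X|+sL\quad\text{for every $s$ and every union $X$ of $s$ sets from }\mathcal H.
\end{equation}
We condition on this event. For large $\gamma$ we also have $n_i\ge Lq/\lambda$.

First let $c=c^*$, and abbreviate $N=N_{c^*}(h)$ and $b=b_{c^*}(h)$. Let $T_i$ attain the maximum for label $i$ in $N$. Let $S_i,V_i,u_i$ be as in Lemma~\ref{lem:sample}, and note that $V:=\sum_iV_i\le2W+b$. With $\eta_i=u_i/(14\rho)$, that lemma gives
\begin{equation}\label{eq:lower}
\frac{N^2}{14\rho}-\frac Vq\le2\sum_i\ip{S_i}{\eta_i}-14\rho\|\eta\|_Y^2.
\end{equation}

Let $\phi_x=\max_i\phi_{x,i}(\eta_i)_+$. Apply \eqref{eq:stable} to the centers $c_i^*+\omega_i\eta_i$, where the $\omega_i$ are independent and uniform in $\{-1,0,1\}$. The term of $x$ is always nonnegative, and is at least $\phi_x$ with probability at least $1/9$. So $\sum_x\phi_x\le18\|\eta\|_Y^2+9\Delta$.

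For $a\in T_i$, let $g_{a,i}=(2\ip{x_a-c_i^*}{\eta_i}-\|\eta_i\|^2-b_a(c^*))_+$. Expanding the squares shows $g_{a,i}\le\phi_{x_a,i}(\eta_i)_+$. Let $y_i(t)$ be the weight of the moves in $T_i$ with $g_{a,i}>t$. Apply \eqref{eq:spread} to the union of the sets $\{x:\phi_{x,i}(\eta_i)>t\}$ over the labels with $y_i(t)>L$. Each point carries weight at most $1$ and each move involves two labels, so
\[\sum_iy_i(t)\le4\lambda\,|\{x:\phi_x>t\}|+2\sum_i\min\{y_i(t),L\}.\]
The integral $\int_0^\infty\min\{y_i(t),L\}dt$ is the weighted sum of $g_{a,i}$ over the (at most) $L$ units of weight where it is largest. Since $g_{a,i}\le2\|\eta_i\|\,\|x_a-c_i^*\|$, Cauchy--Schwarz bounds it by
\[2\|\eta_i\|\sqrt{LV_i}\le\lambda n_i\|\eta_i\|^2+\frac{LV_i}{\lambda n_i}\le\lambda n_i\|\eta_i\|^2+\frac{V_i}q.\]
Integrating over $t$ therefore gives
\[2\sum_i\ip{S_i}{\eta_i}\le\sum_i\sum_{a\in T_i}h_ag_{a,i}+\rho\|\eta\|_Y^2+2b\le80\lambda\|\eta\|_Y^2+36\lambda\Delta+\frac{2V}q+2b.\]
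Since $14\rho=84\lambda$, substituting into \eqref{eq:lower} yields $N^2\le O(\lambda)(b+\Delta+\eps W)$.

For general $c$, \eqref{eq:base} gives $b\le b_c(h)+2N^2+3\|c-c^*\|_Y^2$. For small $\lambda$, the resulting term $O(\lambda)N^2$ is absorbed into the left side. Finally, $N_c(h)\le N+\rho\|c-c^*\|_Y$.
\end{proof}

We condition on the event of Lemma~\ref{lem:pull} and show that each round contracts the error.

\begin{lemma}\label{lem:round}
If $Z\ge\|c-c^*\|_Y^2+\Delta+\eps W$, then $\mathrm{LP}(c,Z)$ is feasible and the new centers $c'$ satisfy $\|c'-c^*\|_Y^2\le Z/4$.
\end{lemma}
\begin{proof}
We claim that the assignment $\sigma$ is feasible. Its overrides correspond to the moves $(x,\sigma(x),\Pi(x))$ of the mislabeled points, with the same margins. Constraint \eqref{eq:L1} holds because $\lambda|P_i|+\lambda n_i\le3\lambda n_i$. Set
\[s_i=\max_T\Bigl(\frac1{n_i}\Bigl\|\sum_{a\in T}(x_a-c_i)\Bigr\|^2-\sqrt\lambda\sum_{a\in T}b_a(c)\Bigr),\]
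where $T$ ranges over sets of these moves that involve $i$. Then \eqref{eq:L2} holds, since $2\ip Su-n_i\|u\|^2\le\|S\|^2/n_i$ for all $S$ and $u$. Let $h^*$ give weight $1$ to each move in the union of the maximizing sets. For small $\lambda$, Lemma~\ref{lem:pull} gives $\sum_is_i\le N_c(h^*)^2-\sqrt\lambda\,b_c(h^*)\le\sqrt\lambda Z$, which is \eqref{eq:L3}.

Now let $f$ be optimal, and give the move $(x,\sigma(x),j)$ weight $f_{x,j}$. Let $h^1$ be the part of this weighting on mislabeled points and $h^2$ the rest. The moves of $h^2$ are overrides, so $h^2$ is a flow by \eqref{eq:L1}. In $h^1$, weight at most $2\lambda n_i$ leaves label $i$. Weight at most $3\lambda n_i$ enters it through overrides, and at most $\lambda n_i$ enters it from points of $Y_i$. So $h^1$ is also a flow. By \eqref{eq:stable},
\[D:=\sum_{x,j}f_{x,j}\bigl(\|x-c_{\sigma(x)}\|^2-\|x-c_j\|^2\bigr)_+\le2Z.\]
Since $f$ costs no more than $\sigma$, we have $b_c(h^1)\le D$. Lemma~\ref{lem:pull} gives $N_c(h^1)^2\le O(\lambda)Z$.

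For $h^2$, apply Lemma~\ref{lem:sample} to each maximizing set and use \eqref{eq:L2} and \eqref{eq:L3}. The overrides of correctly labeled points have $\sum f_{x,j}b_{x,j}\le D$. The quantities $V$ sum to at most the costs of $\sigma$ and $f$ at $c$ combined, which is at most $2W+4Z$. Hence
\[N_c(h^2)^2\le2\sqrt\lambda\,D+\sqrt\lambda\,Z+\rho(2W+4Z)/q\le O(\sqrt\lambda)Z.\]
By \eqref{eq:base}, the same bounds hold at $c^*$.

Finally, $\sum_xf_{x,i}\ge n_i/2$ by \eqref{eq:L1}, and
\[\Bigl(\sum_xf_{x,i}\Bigr)(c_i'-c_i^*)=\sum_x\bigl(f_{x,i}-\mathbf 1[\sigma(x)=i]\bigr)(x-c_i^*).\]
The right side is a sum over moves entering $i$ minus a sum over moves leaving $i$. So $\|c'-c^*\|_Y\le4N_{c^*}(h^1)+4N_{c^*}(h^2)$, and $\|c'-c^*\|_Y^2\le O(\sqrt\lambda)Z\le Z/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\tau_i^2=\cost(P_i,c_i^*)/|P_i|$. By Markov's inequality, at least $(3/4-\lambda)|P_i|>n_i/2$ points of $Y_i$ lie within $2\tau_i$ of $c_i^*$. The initial ball therefore has radius at most $4\tau_i$ and contains one of these points, so $\|c_i-c_i^*\|\le6\tau_i$. Thus initially $\|c-c^*\|_Y^2\le72W$ and $W/2\le\cost(P,c)\le37W$. If $W=0$ we are done. Otherwise the hypothesis of Lemma~\ref{lem:round} holds in the first round, with $Z\le5550W$.

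Let $Z_0=\Delta+\eps W$. As long as $Z\ge4Z_0$, the conclusion of Lemma~\ref{lem:round} implies its hypothesis for the next round. The loop is long enough to reach a round with $Z<4Z_0$. The first such round produces centers with $\|c-c^*\|_Y^2\le Z_0$. Their cost is at most $W+2Z_0\le(1+3\alpha+4\eps)\OPT$. Each linear program has $n^{O(1/\eps)}$ constraints.
\end{proof}

\section{Lower Bounds}
Replacing every point by the same number of copies scales all costs equally. Both reductions end by making polynomially many copies, so that each reference cluster has at least $k^\gamma\log^2n$ points. The copies are labeled independently.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
There is a $\zeta>0$ such that it is NP-hard to estimate the maximum cut of a cubic graph on $k$ vertices within $\pm\zeta k$ \cite{AK}. Given such a graph, take orthonormal vectors $e_0$ and $e_v$ for the vertices $v$. Let $a_v=\frac32e_v$, let $h=0.01$, and let $M$ be a large constant. For each vertex $v$, create $M$ copies of each of the \emph{anchors} $a_v\pm he_0$. For each edge $uv$, create the point $e_u+e_v$. It is at distance $\sqrt{5/4}<1.12$ from $a_u$ and $a_v$, and at distance more than $2$ from every other $a_w$.

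A set $T$ of edge points has $\|\sum_Tx\|^2\le6|T|$, so its $1$-means cost is at least $2|T|-6$. Hence any ball of radius $1.22$ contains at most $11$ edge points.

We claim that an optimal solution has a center within $0.1$ of every $a_v$. Designate one such center wherever possible, and suppose $s>0$ vertices have none. Then $s$ centers are undesignated. Call $v$ \emph{touched} if it has no designated center, or if an undesignated center lies within $0.2$ of $a_v$. At most $2s$ vertices are touched. Remove the undesignated centers and the designated centers of touched vertices, and open $a_v$ for every touched $v$. This leaves $k$ centers, and the cost changes as follows.
\begin{itemize}
\item Anchors of untouched vertices pay no more than before.
\item Anchors of touched vertices save at least $2Ms(0.09^z-2h^z)$ in total.
\item Every edge point is now within $1.22$ of a center. One that pays more was within $1.22$ of one of the at most $2s$ removed centers. So edge points lose at most $2s\cdot11\cdot1.5$.
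\end{itemize}
For large $M$ this is an improvement, which proves the claim.

An optimal clustering therefore has one cluster per vertex, consisting of its anchors and $d_v$ of its incident edge points. We compute the cost of such a cluster. Let $S$ be the sum of $x-a_v$ over its edge points, so $\|S\|^2=d_v+d_v^2/4$. By symmetry and convexity, it has an optimal center $a_v+w$ in its convex hull with $w\perp e_0$. Compared with $w=0$, the anchors pay $\Omega(M\|w\|^2)$ more and the edge points save $O(\|w\|)$. So $\|w\|=O(1/M)$. In this range the cost is
\[2Mh^z+d_v(5/4)^{z/2}+Mzh^{z-2}\|w\|^2-z(5/4)^{z/2-1}\ip Sw+O(M^{-2}).\]
Its minimum is $2Mh^z+d_v(5/4)^{z/2}-A_z(d_v+d_v^2/4)/M+O(M^{-2})$ for a constant $A_z>0$. Now $\sum_vd_v=3k/2$ and $d_v^2=3d_v-2\cdot\mathbf 1[d_v\in\{1,2\}]$. Hence
\[\OPT=\Lambda+\frac{A_z\tau}{2M}+O(k/M^2),\]
where $\Lambda=O(Mk)$ depends only on $k$, $M$ and $z$. Here $\tau$ is the least possible number of vertices with $d_v\in\{1,2\}$, over all assignments of edges to endpoints.

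The vertices with $d_v=0$ and those with $d_v=3$ form two independent sets. Conversely, any two disjoint independent sets can be given these values. So $\tau$ is the least number of vertices whose deletion makes the graph bipartite. In a cubic graph this equals the least number of uncut edges. Indeed, we can delete one endpoint of each uncut edge, and we can put each deleted vertex back while creating at most one uncut edge. Thus the maximum cut is $3k/2-\tau$. For large $M$ and $\eps$ a small multiple of $M^{-2}$, a $(1+\eps)$-approximation determines it within $\pm\zeta k$.

The reduction can generate the predictor itself. It labels each anchor by its vertex, and each copy of an edge point by a uniformly random endpoint. With respect to a fixed optimal clustering, each such copy is wrong independently with probability $1/2$. The label error rate is at most $3/(2M)\le\lambda'$ for large $M$.
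\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Let $q=\max\{2,\lceil1/\lambda\rceil\}$. A Label Cover instance is a biregular bipartite graph with sides $V,V'$ and a map $p_{vu}:\Sigma\to\Sigma$ for each edge $vu$. An assignment $A:V\cup V'\to\Sigma$ satisfies this edge if $p_{vu}(A(v))=A(u)$. For some constant-size $\Sigma$, it is NP-hard to distinguish satisfiable instances from those in which at most a $1/q^2$ fraction of the edges can be satisfied (\cite{Raz}; see \cite[Section 4]{BWZ}).

Let $k=|V|$. The allowed centers are orthonormal vectors $e_{v,a}$ for $v\in V$ and $a\in\Sigma$. Every data point is a $0/1$ vector in these coordinates, with one extra coordinate equal to $1$. For each $u\in V'$, each sequence $v_1,\ldots,v_q$ of its neighbors, and each map $\varphi:\Sigma\to[q]$, create a \emph{clause point} with ones at
\[\{(v_t,a):t\in[q],\ \varphi(p_{v_tu}(a))\ne t\}.\]
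Let $N\ge k$ be the number of clause points. For each $v\in V$, add $\lceil N/k\rceil$ anchors with ones at $\{v\}\times\Sigma$.

Say that $e_{v,a}$ \emph{covers} $x$ if $x_{v,a}=1$. We have $\|x-e_{v,a}\|^2=\|x\|^2+1-2x_{v,a}$ and $\|x\|^2\le1+q|\Sigma|$. So a solution costs $\Lambda=\sum_x(\|x\|^2-1)^{z/2}=O(N)$, plus $\Theta(1)$ for each uncovered point. The constants depend on $\lambda$.

Suppose at most a $1/q^2$ fraction of the edges can be satisfied, and fix $k$ centers. If $s$ vertices have no center, then at least $sN/k$ anchors are uncovered, and all but $2s$ vertices have exactly one center. These unique centers define a partial assignment $A$ of $V$, which we extend arbitrarily. Two random neighbors of a random $u$ project to the same value with probability at most $1/q^2$, since otherwise the most common value at each $u$ would satisfy too many edges. So for at least half of the tuples $(u,v_1,\ldots,v_q)$, the values $p_{v_tu}(A(v_t))$ are distinct. For each such tuple, a $q^{-q}$ fraction of the maps $\varphi$ send the $t$-th value to $t$ for every $t$. The resulting clause point is uncovered if each $v_t$ has exactly one center. The number of uncovered points is therefore at least
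\[N\cdot\max\{s/k,\ q^{-q}/2-2sq/k\}=\Omega(N).\]
Every solution then costs more than $(1+\eps)\Lambda$, for some $\eps>0$ depending only on $\lambda$.

Now suppose $A$ satisfies every edge. A clause point is covered by $e_{v_t,A(v_t)}$ for every $t$ other than $t_0=\varphi(A(u))$, so $\OPT=\Lambda$. The reduction labels each anchor by its vertex, and each clause point by $v_t$ for a uniformly random $t\in[q]$. The same distribution of labels arises as follows. First choose a reference clustering that sends each clause point to $v_t$ for a uniformly random $t\ne t_0$. Every such clustering is optimal. Then let each clause point fail independently with probability $1/q\le\lambda$, and label it $v_{t_0}$ if it fails. So the assumed algorithm finds a solution of cost at most $(1+\eps)\Lambda$ with probability $2/3$, which distinguishes the two cases.
\end{proof}

\end{document}
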